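# Instance Optimality up to Relabeling in Constrained Best Arm Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

In constrained best arm identification, a decision-maker seeks the best of $K$ arms that satisfies $N$ constraints. Each sample tests either the performance of one arm or one of its constraints. Cai and Kandasamy determined the sample complexity as $\delta\to0$ and asked what exploration costs at a fixed confidence.

Without constraints, a formula gives the cost of the best algorithm that knows the instance up to relabeling, and a single algorithm nearly attains it. We determine which of these facts survive.

- When only the order of the arms is hidden, we give a formula that is tight within $O(\log K)$ for every instance and every $\delta\le1/10$.
- No single algorithm attains it. If every suboptimal arm has $m$ copies, the optimal competitive ratio is $\widetilde\Theta(1+N/m)$, and we give an algorithm with this ratio.
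- When the names of the constraints are hidden too, the sample complexity is NP-hard to approximate within any polylogarithmic factor.

## INTRODUCTION

Cai and Kandasamy (2025) introduced best arm identification (BAI) with separate tests for feasibility. In drug discovery, for example, an arm is a compound, one assay measures its potency, and $N$ others measure its safety. Their lower bound $\Omega(\mathcal H\log(1/\delta))$ charges each suboptimal arm for the one test that rules it out fastest. They left open the cost of finding that test.

An algorithm tuned to a labeled instance has nothing to find. The usual remedy is to let it know the instance only up to relabeling (Chen and Li 2016; Simchowitz, Jamieson, and Recht 2017). For ordinary BAI this benchmark is now understood: it has an explicit formula, and one algorithm nearly attains it on all instances.

*The **key challenge** with constraints is that a test can be useful even when the arm passes it.* Two natural strategies miss this.

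The first searches the constraints of each arm separately. It pays for about $N$ tests per arm, even if all arms fail the same one.

The second tries commonly violated constraints first. Suppose the compounds form $N$ chemical families and each family fails a different assay. Every fixed order then needs about $N/2$ tests per compound. Yet the readings of about $\log N$ passed assays may reveal the family, and with it the assay that will fail.

A tight bound must therefore account for everything one test says about the others. Our **main contributions** are:

*1. The complexity of every instance.* We define a complexity term $\mathcal X$ and prove that it is necessary (Theorem 1) and, within $O(\log K)$, sufficient (Theorem 2) when the order of the arms is hidden.

*2. The price of not knowing the instance.* We give an algorithm that learns how the tests predict one another (Theorem 3), and show that its overhead is optimal up to logarithms (Theorem 4). In particular, constrained BAI has no nearly instance-optimal algorithm.

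*3. The limit of formulas.* If the constraints are also relabeled, no polynomial-time computable complexity term is tight up to logarithms, unless $\mathrm P=\mathrm{NP}$ (Theorem 5).

### Related Work

Aronow, Kallus, and Lopatto (2026) and Yao, Zhao, and Zhou (2026) resolved the gap-entropy conjecture of Chen and Li (2016), which is the unconstrained version of our question. Deciding whether a single arm is feasible is the 1-identification problem, for which Li and Cheung (2026) give nearly matching bounds. Neither problem has several tests shared by several arms. Li, Nguyen, and Jun (2026) note a limitation of permutation-based lower bounds in max-min trees.

In query complexity, this benchmark is called an unlabeled certificate (Grossman, Komargodski, and Naor 2020). Ben-Eliezer, Grossman, and Naor (2023) show that it can help polynomially in subgraph detection. Hiding an address in values that look irrelevant, as we do in Theorem 4, is an idea used for Pandora's box by Chawla et al. (2020).

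Our rate $\rho$ is related to the splitting index (Dasgupta 2005) and the decision-estimation coefficient (Foster et al. 2021). Using the latter on all arm orders would lose a factor $\log K!$, whereas we lose $\log K$. We also borrow exploration followed by verification (Karnin 2016), sequential halving (Karnin, Koren, and Somekh 2013), tempered posteriors (Zhang 2006), and the idea of a direct product bound for decision trees (Nisan, Rudich, and Saks 1998).

## PROBLEM SETUP

There are $K\ge2$ arms and $N\ge1$ constraints. Test $\ell\in\{0\}\cup[N]$ on arm $i$ returns an independent $\mathcal N(\mu_{i,\ell},1)$ sample, where $\mu_{i,\ell}\in(0,1)$. We call the vector $\mu_i$ the *profile* of arm $i$.

Arm $i$ is feasible if $\mu_{i,\ell}<1/2$ for all $\ell\in[N]$. The answer $i^\star$ is the feasible arm with the largest performance $\mu_{i,0}$, or $K+1$ if no arm is feasible. We assume that $i^\star$ is unique and that no constraint mean equals $1/2$. Other ties are allowed.

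An algorithm is *$\delta$-correct* if, on every instance, it stops almost surely and returns $i^\star$ with probability at least $1-\delta$. Its number of samples is $\tau$. Throughout, $\delta\le1/10$ and $L=\log(1/\delta)$. The letters $c,C$ denote positive universal constants, which we have not optimized.

We use two benchmarks:

- $\mathrm{OPT}(\mu,\delta)$ is the infimum of $\mathbb E[\tau]$ over $\delta$-correct algorithms, when the arms of $\mu$ are permuted uniformly at random.
- $\mathrm{OPT}^\times(\mu,\delta)$ is the same infimum when one uniformly random permutation is also applied to the constraints of all arms.

In both, the algorithm may be tuned to $\mu$ but must be correct everywhere. An algorithm can permute the constraints itself, so $\mathrm{OPT}\le\mathrm{OPT}^\times$.

Let $\mu^\star=\mu_{i^\star,0}$ and $\theta^\star=\sum_{\ell\in[N]}(\mu_{i^\star,\ell}-1/2)^{-2}$. Both are $0$ if no arm is feasible. The *gaps* of arm $i$ are

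$$a_{i,0}=\mu^\star-\mu_{i,0},\qquad a_{i,\ell}=\mu_{i,\ell}-\tfrac12\quad(\ell\in[N]).$$

Every arm in $\mathcal S=[K]\setminus\{i^\star\}$ has a positive gap. Put $\mathcal H_i=(\max_\ell a_{i,\ell})^{-2}\ge1$ and $\mathcal H_{\mathcal S}=\sum_{i\in\mathcal S}\mathcal H_i$. The complexity $\mathcal H$ of Cai and Kandasamy is within a factor two of $\mathcal H_{\mathcal S}+\theta^\star$.

## LOWER BOUND

Suppose an arm is known to be one of several candidates. A test makes progress if the candidates disagree on it, or if they fail it on average. Only the second kind of progress must be carried to confidence $1-\delta$.

For weights $w\in\mathbb R_{\ge0}^{\mathcal S}$ with sum $|w|$, let $\bar a_\ell(w)$ and $V_\ell(w)$ be the mean and variance of $a_{i,\ell}$ when $i\sim w/|w|$. For $\lambda\ge1$, define the *rate*

$$\rho_\lambda(w)=|w|\max_{0\le\ell\le N}\left\{V_\ell(w)+\frac{(\bar a_\ell(w))_+^2}{\lambda}\right\},\qquad\rho_\lambda(0)=0.\tag{1}$$

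Budgets $(t_i)_{i\in\mathcal S}$ are *$\lambda$-admissible* if every distribution $p$ on $\mathcal S$ satisfies

$$\rho_\lambda(p)\cdot\max_{i:\,p_i>0}t_i\ge1.$$

The complexity of the instance is

$$\mathcal X_\lambda=\min\Big\{\sum_{i\in\mathcal S}t_i:\ (t_i)\text{ is }\lambda\text{-admissible}\Big\}.$$

Imposing admissibility only on point masses would give $\lambda\mathcal H_{\mathcal S}$, the cost of verification.

**Lemma 1.**

(a) $\rho_\lambda$ is positively homogeneous and nondecreasing in each $w_i$.

(b) If the profiles in $\mathcal S$ span an affine space of dimension $d$, then the budgets $2(\lambda+d)\mathcal H_i$ are admissible. Hence $\lambda\mathcal H_{\mathcal S}\le\mathcal X_\lambda\le2(\lambda+d)\mathcal H_{\mathcal S}$.

(c) If $\lambda\le\lambda'$, then $\mathcal X_\lambda\le\mathcal X_{\lambda'}\le(\lambda'/\lambda)\mathcal X_\lambda$.

For example, let all arms have equal performance and violate constraint 1 by $\gamma\le1/4$. Each also violates one other constraint by $1/4$, and these violations are spread evenly over the other $N-1\ge4$ constraints. All remaining means are $1/4$. Then

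$$\mathcal X_L=\Theta\big(K\min\{L/\gamma^2,\ N+L\}\big).$$

To see this, use Lemma 1(b), the admissible budgets $L/\gamma^2$, and the uniform distribution on the half of the arms with the smallest budgets. Whether it pays to search for the stronger violation thus depends on $\delta$.

**Theorem 1.** *For every instance and every $\delta\le1/10$,*

$$\mathrm{OPT}(\mu,\delta)\ge c\,(\mathcal X_L+\theta^\star L).$$

The main difficulty is that identifying some arms reveals which profiles are left for the others, so the arms cannot be treated independently. All proofs are in the Appendix.

## ALGORITHM AND UPPER BOUND

Both of our algorithms work in rounds $r=1,2,\ldots$. Each round uses fresh samples to build a *certificate*. This consists of a candidate $\hat\imath\in[K+1]$ and the following claims, each with its own margin $\gamma\in(0,1]$:

- For each arm $i\ne\hat\imath$, either $\mu_{i,\ell}-1/2\ge\gamma$ for a named constraint $\ell$, or $\mu_{\hat\imath,0}-\mu_{i,0}\ge\gamma$. We say that test $\ell$, or test $0$, *refutes* $i$. Test $0$ is allowed only if $\hat\imath\le K$.
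- If $\hat\imath\le K$, then $1/2-\mu_{\hat\imath,\ell}\ge\gamma$ for each $\ell\in[N]$.

The *weight* $W$ of the certificate is the sum of $\gamma^{-2}$ over its claims. We verify it at error level $\delta/(4r^2)$ using Lemma 3, and return $\hat\imath$ if it passes. Incomplete or malformed certificates are rejected.

The main subroutine compares an arm with a *catalogue* of $D$ possible profiles in $[0,1]^{N+1}$. Each entry starts with capacity $1$ and is *live* while its capacity is positive. Capacities persist across calls on the same catalogue. Gaps and rates inside the subroutine use a given number $\mu^\circ$ in place of $\mu^\star$.

> **Probe**$(i;t,\lambda,\mu^\circ)$
>
> 1. Give every entry weight $1$. Repeat (a) and (b) $\lceil720\,t\log(2D)\rceil$ times.
>
>    (a) Let $p$ be the normalized weights of the live entries. While $\rho_\lambda(p)<1/t$, subtract from the capacities the largest multiple of $p$ that keeps them nonnegative, and recompute $p$. Return if no entry is live.
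>
>    (b) On arm $i$, sample a test $\ell$ attaining the maximum in $\rho_\lambda(p)$. On observing $Y$, multiply the weight of each entry $b$ by $e^{-(Y-b_\ell)^2/4}$.
> 2. Pick one of these steps uniformly at random. With $\gamma=\frac12\sqrt{\lambda/t}$, sample its test $\lceil C\gamma^{-2}\log K\rceil$ more times. If the estimated gap is at least $3\gamma/4$, refute $i$ by this test with margin $\gamma/2$.

Step 1(a) discards entries that are too hard at the current scale, so that they do not block the rest.

The first algorithm is given the unordered list of profiles.

> **Algorithm 1** (one round). Let $\lambda=1+L/\log K$ and $t^{(s)}=2^s\lambda\mathcal H_{\mathcal S}/K$.
>
> 1. In stage $s=0,\ldots,\lceil C\log K\rceil$, make a new catalogue from the suboptimal profiles. Call Probe$(i;t^{(s)},\lambda,\mu^\star)$ on each unrefuted arm.
> 2. End the stages once at most one arm is unrefuted. It is the candidate, and its margins are the slacks of the optimal profile. If the list has no feasible profile, continue until all arms are refuted and use the candidate $K+1$.

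To ensure termination when the list is wrong, we alternate the samples of Algorithm 1 with those of any $\delta/2$-correct algorithm, such as uniform sampling with anytime confidence intervals. We return the first answer.

The second algorithm knows only $K$, $N$ and $\delta$, and builds its own catalogues. To *estimate a mean to accuracy $\zeta$* is to average $\lceil C\zeta^{-2}\log(KN)\rceil$ fresh samples and clip to $[0,1]$.

> **Algorithm 2** (round $r$). Let $B=2^r(K+N)L$, $J=\lceil\log_2K\rceil$, $\gamma_n=\frac12\sqrt{nL/B}$, $u_j=B/(N2^j)$ and $A=[K]$.
>
> 1. For $n=2^J,\ldots,4,2$, while $A\ne\emptyset$:
>
>    (a) For each $j\in\{0,\ldots,J\}$ with $L\le u_j\le B/n$, draw $2^j\lceil CJ^2\rceil$ arms uniformly from $A$, with replacement. Estimate all their means to accuracy $1/(40\sqrt{u_j})$ to form a catalogue. Call Probe$(i;u_j,L,0)$ on each $i\in A$, $\lceil CJ\rceil$ times.
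>
>    (b) Remove the refuted arms from $A$. Estimate the remaining performances to accuracy $\gamma_n/4$. Keep the best $n/2$ arms and refute any others by test $0$ with margin $\gamma_n/2$.
> 2. The candidate is the arm left in $A$, or $K+1$ if there is none.
> 3. If there is such an arm, then for $n=2^{\lceil\log_2N\rceil},\ldots,2,1$, estimate its constraints that have no margin yet to accuracy $\gamma_n$. Give margin $\gamma_n$ to those with estimate at most $1/2-2\gamma_n$. Abandon the round if more than $n/2$ remain.

### Upper bound

**Theorem 2.** *Algorithm 1 is $\delta$-correct. On every ordering of the list it is given,*

$$\mathbb E[\tau]\le C\big(\log K\cdot\mathcal X_{1+L/\log K}+\theta^\star L\big).$$

Since $1+L/\log K\le2L$, Lemma 1(c) and Theorem 1 give the following.

**Corollary 2.1.** *For every instance and every $\delta\le1/10$,*

$$c\,(\mathcal X_L+\theta^\star L)\le\mathrm{OPT}(\mu,\delta)\le C\,(\mathcal X_L\log K+\theta^\star L).$$

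**Theorem 3.** *Algorithm 2 is $\delta$-correct. Take any $L$-admissible budgets. Partition $\mathcal S$ into clusters $R$, each with a common budget $t_R$ and with profiles of sup-norm diameter at most $10^{-3}(t_R\log K)^{-1/2}$. Then*

$$\mathbb E[\tau]\le C\,T\log^6(KN\log T),\qquad T=\theta^\star L+\sum_R(|R|+N)\,t_R.$$

Learning a cluster therefore costs about as much as processing $N$ more of its arms.

Replacing each budget by the smallest budget of an identical arm preserves admissibility. Taking the classes of identical arms as clusters gives the next result, where $\widetilde O$ hides the logarithmic factor in Theorem 3.

**Corollary 3.1.** *If every profile in $\mathcal S$ is shared by at least $m$ arms, Algorithm 2 satisfies $\mathbb E[\tau]\le\widetilde O(1+N/m)\cdot\mathrm{OPT}(\mu,\delta)$.*

**Gap between the lower and upper bound.** By Lemma 1(b), Theorems 1 and 2 agree up to constants when $L\ge(d+1)\log K$. At constant $\delta$, the factor $\log K$ in Corollary 2.1 cannot be removed, as Appendix D shows.

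## LIMITS OF INSTANCE OPTIMALITY

The overhead in Corollary 3.1 is necessary, even against the weaker competitor and even when all constraint gaps are constant.

**Theorem 4.** *Let $N\ge120$, $1\le m\le N$ and $K=mN^3$. For every $\delta$-correct algorithm, there is an instance in which each profile occurs $m$ times, all constraint means are at least $3/16$ away from $1/2$, and*

$$\mathbb E[\tau]\ge0.15\,\frac{KN}{m},\qquad\mathrm{OPT}^\times(\mu,\delta)\le CK\log(N/\delta).$$

*The expectation includes a uniformly random relabeling of the arms and constraints.*

At constant $\delta$, the optimal competitive ratio against either benchmark is therefore $\widetilde\Theta(1+N/m)$. With $m=1$, every algorithm loses a factor $\Omega(N/\log N)$ on some instance. With $m=N$, Algorithm 2 uses $\widetilde O(K)$ samples on these instances, while the algorithm of Cai and Kandasamy uses at least $KN$.

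**Theorem 5.** *For every fixed $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}^\times(\mu,1/10)$ within a factor $2^{(\log KN)^{1-\varepsilon}}$. This holds even for rational means whose denominators are polynomial in $KN$.*

In contrast, Algorithm 1 takes polynomial time per sample. Simulating it estimates $\mathrm{OPT}$ within $O(\log K)$, in randomized time polynomial in $K$, $N$, $L$ and $\mathcal H$.

## CONCLUSION

We characterized the sample complexity of constrained BAI with hidden arm order, within $O(\log K)$, at every confidence level $\delta\le1/10$. We also found the optimal price of not knowing the instance, and showed that hiding the constraint names makes the complexity intractable.

The results assume Gaussian noise. Algorithm 2 benefits from clusters of similar arms, and it remains open what it costs to learn other kinds of structure.

# Appendix

The standard change-of-measure facts (U1) and (U2) are stated in Appendix F.

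## A. Proof of Lemma 1

(a) The $\ell$-th term of (1), including the factor $|w|$, equals

$$\Big(1-\frac1\lambda\Big)\min_{x\in\mathbb R}\sum_iw_i(a_{i,\ell}-x)^2+\frac1\lambda\min_{x\le0}\sum_iw_i(a_{i,\ell}-x)^2 .$$

This expression is homogeneous and nondecreasing in $w$.

(b) By the Kiefer–Wolfowitz theorem, every $d$-dimensional subspace of $\mathbb R^{N+1}$ has a distribution $\pi$ on coordinates such that $\|x\|_\infty^2\le d\sum_\ell\pi_\ell x_\ell^2$ on the subspace. Apply this to the vectors $a_i-\bar a(p)$, for a distribution $p$. It gives

$$\sum_i\frac{p_i}{\mathcal H_i}\le2\max_\ell(\bar a_\ell(p))_+^2+2\sum_ip_i\|a_i-\bar a(p)\|_\infty^2\le2(\lambda+d)\rho_\lambda(p).$$

So the stated budgets are admissible. Conversely, point masses force $t_i\ge\lambda\mathcal H_i$.

(c) This follows from $(\lambda/\lambda')\rho_\lambda\le\rho_{\lambda'}\le\rho_\lambda$. ∎

## B. Proof of lower bound (Theorem 1)

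**Preliminaries.** Fix a $\delta$-correct algorithm and permute the arms at random. Write $\rho=\rho_L$. Let $\psi(n)$ be the expected number of suboptimal arms sampled more than $n$ times. Then $\int_0^\infty\psi\le\mathbb E[\tau]$. Put $c_0=e^{-42}$.

**Strategy.** We first show that if a set of arms splits into groups of low rate, many of those arms receive many samples. We then use this to build admissible budgets.

**Lemma 2.** *Let $F\subseteq\mathcal S$ have size $M\ge1$. Suppose finitely many nonzero vectors $w^g\ge0$ satisfy $\sum_gw^g=\mathbf 1_F$ and $\sum_g\rho(w^g)\le M/t$. Then $\psi(c_0t)\ge M/5$.*

*Proof.* Condition on the positions of all arms outside $F$. The remaining positions $j\in[M]$ hold a uniformly random ordering $I_1,\ldots,I_M$ of $F$. Given $I$, draw independent labels $G_j$ with $\mathbb P(G_j=g\mid I)=w^g_{I_j}$. The algorithm does not see the labels.

Write $\bar a^g=\bar a(w^g)$, $V^g=\max_\ell V_\ell(w^g)$ and $d_g=\max_\ell(\bar a^g_\ell)_+$. Since $\mathbb P(G_j=g)=|w^g|/M$,

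$$\mathbb E[V^{G_j}]\le1/t,\qquad\mathbb E[d_{G_j}^2]\le L/t.\tag{2}$$

Put $n=c_0t$ and $v=1/10$. If test $\ell$ has been sampled $n_{j,\ell}$ times at position $j$, the *clock* of that position is

$$\sum_\ell n_{j,\ell}\big(a_{I_j,\ell}-\bar a^{G_j}_\ell\big)^2 .$$

A position is *long* if it receives more than $n$ samples. It is *exposed* if its clock exceeds $v$ while it has at most $n$ samples. It is *hidden* if the algorithm stops while it is neither.

*Step 1: few positions are hidden.* Fix $I$, $G$ and $j$. Replace the arm at $j$ by one with gaps $\min(\bar a^{G_j}_\ell,0)-\xi$, measured from the original $\mu^\star$. For small $\xi>0$ this is a valid instance whose answer is position $j$.

Halt the algorithm just before $j$ would become long or exposed. By (U2) and $(x+y)^2\le2x^2+2y^2$, the divergence between the two halted experiments is at most $v+n(d_{G_j}+\xi)^2$.

In the new instance, the probability of stopping with $j$ hidden and returning the original answer is at most $\delta$. Apply (U1), let $\xi\to0$, and average using (2). Since $L\ge\log10$,

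$$\mathbb P(j\text{ is hidden})\le\delta+\frac{v+\log2}{L}+c_0\le0.45 .$$

*Step 2: a reference experiment.* Call a position *closed* until the algorithm requests a sample that would make it long or exposed. From that request on, it is *open*.

Let $\mathbb Q$ be the experiment with the same law of $(I,G)$, in which a closed position $j$ returns samples with gaps $\bar a^{G_j}$. Open positions use their true means. By (U2),

$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le Mv/2 .$$

Let $\mathbb Q'$ be the same as $\mathbb Q$, except that the $I_j$ are independent and uniform on $F$. Then $\mathbb Q$ is $\mathbb Q'$ conditioned on the $I_j$ being distinct. That event has probability $M!/M^M\ge e^{-M}$, so $\mathbb Q\le e^M\mathbb Q'$.

*Step 3: few positions are exposed.* Work under $\mathbb Q'$. Let the history record all labels, the algorithm's randomness, the samples, which positions are open, and $I_j$ for each open $j$.

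Samples from a closed position do not depend on its arm. So, given the history, the arms at closed positions are independent. Each $I_j$ has law $w^{G_j}/|w^{G_j}|$, conditioned on its current clock being at most $v$.

Let $q_j$ be the mass that this conditioning excludes. For any counts with total at most $n$, Markov's inequality bounds the excluded mass by $\epsilon_j=\min\{1,nV^{G_j}/v\}$. Define

$$Z_j=\begin{cases}(\epsilon_j-q_j)/(1-q_j)&\text{if }j\text{ is closed},\\1&\text{if }j\text{ is exposed},\\0&\text{otherwise.}\end{cases}$$

Consider a request at a closed position $j$. If it takes the count above $n$, then $Z_j$ falls to $0$. Otherwise it raises $q_j$ to some $q'\le\epsilon_j$, and exposes $j$ with probability $(q'-q_j)/(1-q_j)$. The expected new value of $Z_j$ is then

$$\frac{q'-q_j}{1-q_j}+\frac{\epsilon_j-q'}{1-q_j}=Z_j .$$

A request changes at most one $Z_j$. Hence $\prod_{j\in U}Z_j$ is a nonnegative supermartingale for every $U\subseteq[M]$. The labels are independent under $\mathbb Q'$ and still satisfy (2), so

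$$\mathbb Q'(\text{all }j\in U\text{ are exposed})\le\prod_{j\in U}\mathbb E[\epsilon_j]\le(10c_0)^{|U|}.$$

Let $E$ be the event that at least $M/4$ positions are exposed. Then

$$\mathbb Q(E)\le(2e)^M(10c_0)^{M/4}\le e^{-8M}.$$

By (U1), $\mathbb P(E)\le(M/20+\log2)/(8M)<0.1$. So at most $0.35M$ positions are exposed in expectation. With Step 1, at least $0.2M$ are long in expectation. ∎

**Proof of Theorem 1.** A *packing* is a finite family of vectors $w^g\ge0$ with $\sum_gw^g\le\mathbf 1_{\mathcal S}$. Its *mass* is $z=\sum_g|w^g|$. Let $k(t)$ be the supremum of the mass over packings with $\sum_g\rho(w^g)\le z/t$.

The function $k$ is nonincreasing and at most $K$. By Lemma 1(b), it vanishes for large $t$. We claim that

$$k(t)\le\tfrac14k(t/2)+10\,\psi(c_0t/16).\tag{3}$$

Take such a packing with mass $z>0$. Let $y=\sum_gw^g$ and $F=\{i:y_i\ge1/8\}$.

*Case (A): at least half of the mass lies outside $F$.* Restrict each $w^g$ to the complement of $F$ and multiply it by $8$. This gives a packing of mass $z'\ge4z$. By Lemma 1(a), its total rate is at most $8z/t\le2z'/t$. Hence $z\le k(t/2)/4$.

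*Case (B): otherwise.* Here $|F|\ge z/2$. Restrict each $w^g$ to $F$ and divide coordinate $i$ by $y_i$. The new vectors sum to $\mathbf 1_F$, and their total rate is at most $8z/t\le16|F|/t$. Lemma 2 gives $\psi(c_0t/16)\ge z/10$.

This proves (3). Integrating it over $t$ and rearranging gives

$$\int_0^\infty k(t)\,dt\le\frac{320}{c_0}\,\mathbb E[\tau].$$

We now construct budgets. For each $t\in2^{\mathbb Z}$, give every arm of $\mathcal S$ capacity $1$. While some distribution $p$ on the arms of positive capacity has $\rho(p)<1/t$, subtract the largest possible multiple of $p$ from the capacities. Each step exhausts an arm, so the process ends.

Let $E_t$ be the set of exhausted arms. The subtracted vectors form a packing, so $|E_t|\le k(t)$. Every distribution that avoids $E_t$ has rate at least $1/t$.

Each arm lies in $E_t$ for all small $t$ and for no large $t$. Put $t_i=2\max\{t:i\in E_t\}$. If the largest budget in the support of $p$ is $t$, then $p$ avoids $E_t$. So these budgets are admissible, and

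$$\mathcal X_L\le\sum_{t\in2^{\mathbb Z}}2t\,k(t)\le4\int_0^\infty k(t)\,dt\le C\,\mathbb E[\tau].$$

The term $\theta^\star L$ is due to Cai and Kandasamy. Raising constraint $\ell$ of $i^\star$ just above $1/2$, and breaking any resulting tie infinitesimally, changes the answer. By (U1) and (U2), that test receives at least $2(0.9L-\log2)(\mu_{i^\star,\ell}-1/2)^{-2}$ samples in expectation. Summing over $\ell$ gives $\mathbb E[\tau]\ge\theta^\star L$. ∎

## C. Proof of upper bounds (Theorems 2 and 3)

### Proof of correctness

**Lemma 3.** *For $\eta\le1/2$, a certificate of weight $W$ can be tested with at most $CW\log(1/\eta)$ samples so that:*

- *if its candidate is wrong, it passes with probability at most $\eta$;*
- *if all its claims are true, it passes with probability at least $0.9$.*

*Proof.* Each claim has the form $\nu\ge\gamma$. At most two samples give a Gaussian observation $X$ with mean $\nu$ and variance at most $2$. For each claim in turn, observe until

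$$\sum_s(X_s-\gamma/2)\ge2\gamma^{-1}\log(1/\eta).$$

The certificate passes if all claims reach their thresholds within the sample limit.

Suppose the candidate is wrong. If it is an infeasible arm, one of its constraint claims has $\nu<0$. Otherwise the claim about $i^\star$ has $\nu<0$. For that claim, $\exp\big(\frac\gamma2\sum_s(X_s-\gamma/2)\big)$ is a supermartingale. By Ville's inequality, it reaches the threshold with probability at most $\eta$.

If $\nu\ge\gamma$ and $n\ge8\gamma^{-2}\log(1/\eta)$, a claim needs more than $n$ observations with probability at most $e^{-n\gamma^2/64}$. Its expected cost is therefore $O(\gamma^{-2}\log(1/\eta))$. Apply Markov's inequality to the total cost. ∎

Since $\sum_r\delta/(4r^2)<\delta/2$, either algorithm accepts a wrong candidate with probability at most $\delta/2$. Algorithm 1 terminates because its companion algorithm does. Algorithm 2 terminates because the bound proved below is finite on every instance, using singleton clusters.

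### Upper bound on the sample complexity

Call step 2 of Probe *accurate* if it refutes whenever the true gap is at least $\gamma$, and does not refute when the gap is below $\gamma/2$. It is inaccurate with probability at most $K^{-C'}$, where $C'$ can be made any large constant.

**Lemma 4.** *Fix a catalogue of size $D$ and parameters $t,\lambda,\mu^\circ$.*

*(a) Let entry $e$ be within sup-norm distance $1/(20\sqrt t)$ of $\mu_i$. In a call on arm $i$, given the past, the probability that $e$ stays live and step 2 picks a test with gap below $\gamma$ is at most $1/10$.*

*(b) Suppose every distribution on a set $E$ of entries has rate at least $1/t'$. Over all calls, at most $Dt'/t$ entries of $E$ die. If $t'\le t/2$, at most $2(D-|E|)$ entries die in total.*

*Proof.* (a) Call a sampling step *bad* if $e$ is live and the chosen test has true gap $a<\gamma$. Let $\bar a$ and $V$ be the mean and variance under $p$ of the entries' gaps on that test. In a bad step, $(\bar a)_+\le\gamma+|\bar a-a|$, so

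$$\frac1t\le V+\frac{(\bar a)_+^2}{\lambda}\le V+\frac1{2t}+2(\bar a-a)^2 .$$

With $\Delta_b=b_\ell-\mu_{i,\ell}$, this gives $\sum_bp_b\Delta_b^2=V+(\bar a-a)^2\ge1/(4t)$.

Write $Y=\mu_{i,\ell}+Z$. Up to a common factor, the weight of entry $b$ is multiplied by $\exp(\Delta_bZ/2-\Delta_b^2/4)$. This has expectation $e^{-\Delta_b^2/8}\le1-\Delta_b^2/9$, because $|\Delta_b|\le1$.

Let $\Phi=\log(1/p_e)$, frozen just before $e$ dies. It is nonnegative, starts at no more than $\log D$, and decreases when other entries die. By Jensen's inequality, its expected change in a sampling step with $e$ live is at most

$$-\tfrac19\sum_bp_b\Delta_b^2+\tfrac14\Delta_e^2 .$$

Summing over the $n=\lceil720t\log(2D)\rceil$ steps gives

$$\frac{\mathbb E[\#\text{bad steps}]}{36t}\le\log D+\frac{n}{1600t}.$$

The expected fraction of bad steps is thus at most $1/20+36/1600<1/10$.

(b) Let the subtracted vectors be $w^g$, with total mass $z\le D$. Each has $\rho_\lambda(w^g)<|w^g|/t$. By monotonicity, the mass removed from $E$ is at most

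$$t'\sum_g\rho_\lambda(w^g\mathbf 1_E)\le zt'/t .$$

Every dead entry has lost mass $1$, which proves the first claim. If $t'\le t/2$, then $z\le z/2+D-|E|$, which proves the second. ∎

**Proof of Theorem 2.** Let $(t_i)$ attain $X=\mathcal X_\lambda$, and put $h(t)=|\{i:t_i>t/2\}|$. Let $n_s$ be the expected number of suboptimal arms probed in stage $s$.

By Lemma 4(b), at most $2h(t^{(s)})$ entries die in that stage. By Lemma 4(a), a probed suboptimal arm stays unrefuted while its own entry survives with probability at most $1/4$. Hence

$$n_{s+1}\le2h(t^{(s)})+n_s/4 .\tag{4}$$

We have $Kt^{(0)}\le X$ and $\sum_st^{(s)}h(t^{(s)})\le4X$. Multiplying (4) by $t^{(s+1)}$ and summing gives

$$\sum_st^{(s)}n_s\le2Kt^{(0)}+8\sum_st^{(s)}h(t^{(s)})\le34X .$$

Since $t^{(0)}\ge\lambda/2$, all margins are at most $1$ and a call costs $O(t^{(s)}\log K)$. The optimal arm is probed only in stages in which another arm is. So the expected cost of exploration in a round is $O(X\log K)$.

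The expected weight of the certificate is $O(X/\lambda+\theta^\star)$. Since $L/\lambda\le\log K$, verification in round $r$ has expected cost $O\big(r(X\log K+\theta^\star L)\big)$.

Lemma 1(b) with $d\le K$ gives $X\le4K^2t^{(0)}$. Thus $h(t^{(s)})=0$ once $2^s\ge8K^2$. After that, (4) shrinks $n_s$ by a factor of four per stage.

For large $C$, with probability at least $0.9$, every check is accurate and all suboptimal arms are refuted. The optimal arm has no positive gap, so it is then never refuted and the certificate is true. Each round therefore ends the algorithm with probability at least $0.81$. Summing over rounds, and doubling for the companion algorithm, proves the theorem. ∎

**Proof of Theorem 3.**

*Cost of a round.* In step 1(a), a catalogue costs $O(BJ^2\log(KN))$ samples. Since $|A|\le n$ and $u_j\le B/n$, its probes cost $O(BJ^2)$. There are $O(J^2)$ pairs $(n,j)$.

Each pass of step 1(b) or step 3 costs $O(B\log(KN))$. Each value of $n$ adds at most $n$ claims, with margins at least $\gamma_n/2$. So $W=O((B/L)\log(KN))$, and round $r$ always costs at most

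$$CB\big(\log^5(KN)+\log(KN)\log(r+1)\big).\tag{5}$$

Put $\kappa=64(J+1)$. We show that the certificate is true with probability at least $0.9$ whenever $B\ge8\kappa T$.

*Classes.* For $j<J$, class $j$ consists of the arms with $u_j/2<\kappa t_i\le u_j$. Class $J$ consists of those with $\kappa t_i\le u_J$. Every suboptimal arm has a class, because $Nt_i\le T$. A nonempty class has $u_j\ge L$, because $t_i\ge L$.

A cluster in class $j<J$ contributes more than $Nu_j/(2\kappa)\ge T/2^j$ to $T$. So class $j$ has at most $2^j$ clusters. Split class $J$ into singletons, of which there are at most $2^J$. By the diameter assumption, every cluster in class $j$ now has diameter at most $1/(40\sqrt{u_j})$.

Fix a stage $n$. A *contender* is an arm of $A\cap\mathcal S$ with $a_{i,0}\le\gamma_n$. A *part* is the set of contenders in one cluster. A part of class $j$ is *large* if its size is at least $n/(16(J+1)2^j)$.

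*A clean event.* For large $C$, the following hold throughout the round with probability at least $0.9$.

1. All estimates meet their stated accuracy, and all checks in Probe are accurate.
2. In a catalogue of size $D$ at scale $u_j$, every large part of class $j$ and size $z$ supplies at least $Dz/(2n)$ entries.
3. If an entry within distance $1/(20\sqrt{u_j})$ of an arm of $A$ survives all calls on its catalogue, that arm is refuted.

Item 1 follows from Gaussian tails. Item 2 follows from a Chernoff bound, since $Dz/n\ge CJ/32$. For item 3, Lemma 4(a) bounds the chance that the entry survives and all calls on the arm pick tests with gap below $\gamma$ by $10^{-CJ}$. The union bounds range over polynomially many events: in $KN$ for the estimates, and in $K$ for the rest.

*Few contenders survive.* Consider first the classes with $u_j>B/n$. They have $j<J$ and $t_i>B/(2\kappa n)$. Together they contain at most $2\kappa nT/B\le n/4$ arms.

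Now fix a nonempty class with $u=u_j\le B/n$. Every distribution on its contenders has rate at least $\kappa/u$, by admissibility. Replacing $\mu^\star$ by $0$ lowers this rate by at most $\gamma_n^2/L\le1/(4u)$.

Changing each profile by at most $\zeta$ in sup-norm changes the square root of the rate by at most $\sqrt2\zeta$. This is because means and standard deviations each change by at most $\zeta$. Hence every distribution on the entries drawn from these contenders has rate at least

$$\frac{\big(\sqrt{\kappa-1/4}-\sqrt2/40\big)^2}{u}\ge\frac{\kappa}{2u}.$$

By Lemma 4(b), at most $2D/\kappa$ of these entries die. By item 2, the large parts that lose all their entries have total size at most $4n/\kappa=n/(16(J+1))$. The parts that are not large have at most the same total size.

Every other contender of the class has a surviving entry within distance $1/(20\sqrt u)$, and item 3 refutes it. Summing over the $J+1$ classes, at most $n/4+n/8<n/2$ contenders survive.

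*Halving is safe.* Accurate checks never refute $i^\star$. Counting $i^\star$, at most $n/2$ surviving arms have $a_{i,0}\le\gamma_n$.

Suppose step 1(b) dropped an arm with $a_{i,0}<\gamma_n/2$. Then that arm and the $n/2$ kept arms would all have $a_{i,0}\le\gamma_n$, a contradiction. So every performance claim is true and $i^\star$ is kept.

If no arm is feasible, every arm of $A$ is a contender. None is then dropped by performance, and none survives the stage $n=2$. In both cases the candidate is $i^\star$.

In step 3, every assigned margin is valid. A constraint left without a margin has slack below $3\gamma_n$. There are at most $9\gamma_n^2\theta^\star<n/2$ of these, so the round is not abandoned. The certificate is true.

*Summing the rounds.* Once $B\ge8\kappa T$, each round ends the algorithm with probability at least $0.81$, while $B$ only doubles. Since $T\ge(K+N-1)L$, the first such round has $B=O(\kappa T)$. Summing (5) proves the theorem. ∎

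## D. Proof of Theorem 4

**Construction.** Let $n=N^3\le e^{N/8}$. A Hamming ball of radius $N/4$ contains at most an $e^{-N/8}$ fraction of $\{0,1\}^N$. We can therefore choose words $x_1,\ldots,x_n$ greedily, at pairwise distance at least $N/4$.

For $v\in[N]^n$, the instance $\mu^v$ has $m$ arms of each type $j\in[n]$. All performances are $1/2$. Constraint $\ell$ of type $j$ has mean

$$\frac{\ell}{16N}+\begin{cases}3/4&\text{if }\ell=v_j,\\(1+x_{j,\ell})/8&\text{otherwise.}\end{cases}$$

No arm is feasible.

**Every algorithm is slow on some $\mu^v$.** Compose the algorithm with a uniformly random relabeling, and draw $v$ uniformly.

Removing the violation from one arm of type $j$ changes the answer. So, with probability at least $1-2\delta$, the algorithm samples test $v_j$ on an arm of type $j$.

Until it does so, its run agrees with a run in which type $j$ has no violation, and that run is independent of $v_j$. It therefore finds $v_j$ within its first $N/2$ samples on type $j$ with probability at most $1/2$.

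Each type thus receives at least $0.3\cdot N/2$ samples in expectation. Some $v$ has $\mathbb E[\tau]\ge0.15\,nN$.

**A tuned algorithm is fast.** Let $p$ be a distribution on types. Two distinct types have squared Euclidean distance at least $(N/4-1)/64\ge N/320$. Averaging the variances over the constraints gives

$$\max_\ell V_\ell(p)\ge\frac{1-\max_jp_j}{640}.$$

If some $p_j\ge3/4$, then $\bar a_{v_j}(p)\ge3/32$. In either case $\rho_\lambda(p)\ge1/(2560\lambda)$, so

$$\mathcal X_\lambda\le2560K\lambda .\tag{6}$$

By Theorem 2, Algorithm 1 costs $O(K\log(K/\delta))$.

If the constraints are permuted too, begin each round by reading one arm. Each constraint mean is a multiple of $1/(16N)$, and the multiplier modulo $N$ gives the name of the constraint. So $O(N^3\log K)$ samples recover all names, except with probability $K^{-C}$.

Even with wrong names, round $r$ costs at most $K^{O(1)}Lr$, so this event is negligible for large $C$. Since $N^3\le K\le N^4$, the total is $O(K\log(N/\delta))$. ∎

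**The factor $\log K$ in Corollary 2.1 is necessary.** Use the same construction with $K=n=N$, $m=1$ and $v_j=j$. Bound (6) still holds. Permute the arms at random and suppose that $\mathbb E[\tau]\le K^{3/2}/10$.

Let $Z$ count the arms whose violated constraint is tested within their first $\sqrt K$ samples. Each violation is tested with probability at least $0.8$, so $\mathbb E[Z]\ge0.7K$. Hence $\mathbb P(Z\ge K/2)\ge0.4$.

Let $\mathbb Q$ give every sample mean $1/2$. Then $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathbb E[\tau]$. Under $\mathbb Q$ the run is independent of the arm order. Comparing with independent types, as in Lemma 2, gives $\mathbb Q(Z\ge K/2)\le(2e)^KK^{-K/4}$. By (U1), $\mathbb E[\tau]=\Omega(K\log K)$. ∎

## E. Proof of Theorem 5

**Preliminaries.** Given a monotone circuit with $s$ wires and gates of fan-in two, let $w\ge1$ be the least number of true inputs that makes its output wire $o$ true. For every fixed $\varepsilon>0$, approximating $w$ within $2^{(\log s)^{1-\varepsilon}}$ is NP-hard, even for formulas (Dinur and Safra 2004).

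Write an AND gate as one *rule* with two premises, and an OR gate as two rules with one premise each. There are at most $2s$ rules.

**Strategy.** Each wire carries a secret. Reading the secret of an input is expensive. The secrets of a rule's premises give the address of an arm on which the secret of its conclusion is cheap to read. The secret of the output locates a faint violation.

**Construction.** Let $q=2^k$ be the least power of two that is at least $Cs^6$. Let $\eta_0=s^{-C'}$ and $\eta=s\eta_0$, for a large integer constant $C'$.

There is a pair of constraints $(f,b,0),(f,b,1)$ for each wire $f$ and each $b\in[k]$. There are also $q$ *target* constraints $z\in\{0,1\}^k$ and one extra constraint. For $x\in\{0,1\}^k$, write $\langle f,x\rangle=\{(f,b,x_b):b\in[k]\}$.

The base matrix has the following arms. Unspecified constraint means are $1/4$.

- For each rule, and each choice of a string $x_g$ for each premise $g$, one arm has mean $3/4$ on every $\langle g,x_g\rangle$.
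- For each target $z$, one *linking* arm has mean $3/4$ on $z$ and on $\langle o,z\rangle$.
- For each input, one arm has mean $3/4$ on the extra constraint.
- One *legend* arm has means in $[5/8,7/8]$. It uses one value for each pair, one for all targets and one for the extra constraint. These values are distinct and equally spaced.
- One *hard* arm has mean $1/2-\eta_0$ on all targets.

Equally spaced performance values identify the role of each arm: its rule, its input, linking, legend or hard.

Given secrets $\sigma_f\in\{0,1\}^k$, obtain $\mu^\sigma$ by adding three kinds of bumps:

- The arm of input $f$ gains $\eta_0$ on $\langle f,\sigma_f\rangle$.
- For each rule with conclusion $f$, its *key arm*, the one with $x_g=\sigma_g$ for every premise, gains $\eta$ on $\langle f,\sigma_f\rangle$.
- The hard arm gains $2\eta_0$ on target $\sigma_o$.

No arm is feasible. All the $\mu^\sigma$ are relabelings of one another: swap constraints within pairs, and translate the targets, rule arms and linking arms accordingly. We prove that

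$$c\,w\le\eta_0^2\,\mathrm{OPT}^\times(\mu^0,1/10)\le C\,w\log^2s .\tag{7}$$

The construction takes polynomial time and $\log(KN)=\Theta(\log s)$, so (7) implies the theorem.

**Upper bound.** Distinct base values are $1/\mathrm{poly}(s)$ apart. For large $C'$, at most $\eta_0^{-2}$ samples recover the permuted base matrix with probability $0.99$.

The performances identify the roles, and the legend identifies the pairs. Name the two members of each pair arbitrarily. This forces the names of the rule arms, linking arms and targets. In these names the instance is $\mu^\sigma$ for some $\sigma$.

Read the secrets of $w$ inputs that satisfy the circuit, using $O(\eta_0^{-2}\log^2s)$ samples each. Then follow at most $s$ rules to reach $\sigma_o$, using $O(\eta^{-2}\log^2s)$ samples on each key arm.

With probability at least $0.9$, this yields a true certificate of weight $O(\eta_0^{-2})$. Verify and repeat as in Algorithm 1.

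**Lower bound.** Compose any $1/10$-correct algorithm with a uniformly random relabeling. Its expected cost is then the same on every $\mu^\sigma$, so we may draw $\sigma$ uniformly. Consider its first $T=w\eta_0^{-2}$ requests.

An input is *bought* once its arm has been requested more than $\eta_0^{-2}$ times. A wire is *derived* once it follows from the bought inputs by the rules. Fewer than $w$ inputs can be bought, so $o$ is never derived.

An *alarm* occurs at a request that takes either of these counts above its limit:

- the count of the key arm of a rule with an underived premise, with limit $1/(s\eta^2)$;
- the count of target $\sigma_o$ on the hard arm, with limit $1/(20\eta_0^2)$.

Fix a rule and one of its premises $g$, or fix the hard arm and put $g=o$. Let $E$ be the event that the first alarm occurs there while $g$ is underived. Halt before answering a request that causes an alarm or makes $g$ derived.

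Let $\mathbb Q$ remove every bump whose location depends on $\sigma_g$. These bumps lie on the input arm of $g$ if there is one, on the key arms of rules involving $g$, and on the hard arm if $g=o$.

While $g$ is underived, every rule involving $g$ has an underived premise. So, up to the halt, the squared differences of the sampled means sum to at most

$$1+2s\cdot\frac1s+\frac4{20}<4 .$$

Applying (U2) for each $\sigma$, and then Jensen's inequality, gives $\mathbb P(E)\le e^2\sqrt{\mathbb Q(E)}$.

Under $\mathbb Q$, the unhalted run is independent of $\sigma_g$. Within $T$ requests, at most $Ts\eta^2\le s^4$ arms exceed the first limit, and at most $20s$ targets exceed the second. Given the other secrets, the relevant key arm or target is uniform among $q$ possibilities. Hence $\mathbb Q(E)\le20s^4/q$.

There are at most $4s+1$ such events. For large $C$, an alarm therefore has probability at most $0.1$.

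Finally, removing the bump from the hard arm makes it feasible. By (U1) and (U2), the algorithm stops without exceeding the second limit with probability at most

$$0.1+\frac{0.1+\log2}{\log10}<0.45 .$$

Thus $\mathbb P(\tau\le T)\le0.55$ and $\mathbb E[\tau]\ge0.45\,T$. This proves (7). ∎

## F. Some useful results

**(U1)** For probability measures $\mathbb P,\mathbb Q$ and any event $E$,

$$\mathbb P(E)\log\frac1{\mathbb Q(E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log2 .$$

This follows from data processing, since binary entropy is at most $\log2$.

**(U2)** Run one algorithm, up to a stopping time, in two experiments with unit-variance Gaussian observations. Let $S$ be the sum, over the samples taken, of the squared differences between their conditional means in the two experiments. The chain rule gives

$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\tfrac12\,\mathbb E_{\mathbb P}[S].$$

If $S\le S_0$ always, then also $\mathbb P(E)^2\le e^{S_0}\mathbb Q(E)$. Indeed, the likelihood ratio has the form $e^{M-S/2}$, where $\mathbb E_{\mathbb Q}[e^{2M-2S}]\le1$. Its second moment is thus at most $e^{S_0}$, and the Cauchy–Schwarz inequality gives the claim.
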